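\documentclass[uspaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\renewcommand{\QED}{\QEDopen}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{\LARGE\bf On the volume of the total set of discrete-time stabilizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The volume of the set of all stabilizing parameters is bounded independently of the plant order. Let a real monic characteristic polynomial depend affinely on $q$ parameters, and let the $q$ coefficients that follow the leading one determine these parameters. Measured in those coefficients, the Schur-stable set has at most the volume of the set of monic polynomials of degree $q$ with all zeros in $[-2,2]$. This constant is best possible for every $q$. The sharp constant is also found for every pole region bounded by a Jordan curve symmetric about the real axis. For PID control of a plant with first Markov parameter $a\ne0$, the stable polygons of any slice have total area at most $8/a^2$, which is again sharp. For scalar $q$-term controllers, the Mahler measure of the loop numerator determines the largest possible volume within a factor $8.3^q$. The proofs rest on an exact formula for the volume. It also limits the denominator uncertainty that one linear time-invariant controller can stabilize, and it yields a randomized search that needs no grid or bounding box.
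\end{abstract}

\section{INTRODUCTION}
The stabilizing PID controllers of a plant can be computed slice by slice, each slice being a union of convex polygons, see \cite{datta}, \cite{ack} and the survey \cite{survey}. Bajcinca \cite{baj} develops this method in discrete time, and excludes intervals of the gridding parameter by counting singular frequencies. For other structures the stable set may have many components \cite{gp}, and deciding whether it is empty is NP-hard when the number of parameters is part of the input \cite{lof}. Sampling and polynomial approximation in a bounding domain are then used, see \cite{fot} and \cite{dhl}.

One computes the total set in order to learn how much room the plant leaves for tuning and for parameter errors. The algorithms answer this for one plant at a time. The present paper asks how much room there can be at all. With plant and controller interchanged, the question is how large a family of plants one controller of arbitrary order can stabilize.

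For a single parameter the answer is classical. The stabilizing gains are omitted values of a rational function, so their capacity is bounded, and by P\'olya's theorem \cite{polya} the length of a real set is at most four times its capacity. Related conformal mapping arguments give the optimal gain margin \cite{kt}. For several parameters, the volume of the set of all Schur polynomials is known \cite{fam}, and robust stabilization of a prescribed convex rank-one uncertainty set is a convex problem \cite{rm}. A general volume bound independent of the order does not appear to be known. Bounds on line sections do not provide one, as a union of many distant balls in general position shows. Nor does the diameter: on the line through the stable polynomials $(z\pm\frac12)^n$, the second coefficient takes the values $\pm n/2$.

Theorem~\ref{thm:sharp} in Section~\ref{sec:basic} gives the sharp bound for any number of parameters, and Theorem~\ref{thm:mahler} accounts for delays and unstable zeros in $q$-term loops. Section~\ref{sec:poly} bounds the area of the stable polygons by the positions of the singular frequencies. Sections~\ref{sec:robust} and~\ref{sec:search} treat robust stabilization and computation. Sharpness in Theorem~\ref{thm:sharp} refers to the class of all affine families. Within the PID structure the best constant is found for the area of a slice, while for the volume it is only located between $512/81$ and $1024/45$.

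The starting point is the equation that generates the singular frequencies in \cite{baj}. It prescribes one particular phase of the characteristic polynomial, modulo $\pi$. Any other phase also gives a linear equation, so $q$ phases at $q$ frequencies generically determine the parameters. On the other hand, stability forces these phases to be sensitive to the parameters. Together the two facts leave room for only a finite volume. Bounded phase variation has been used in a similar spirit for the analytic capacity of linear sets \cite{pom} and for the area of amoebas \cite{pr}.

\section{Problem definition}
Let $\Gamma$ be a Jordan curve in the $z$-plane, symmetric about the real axis, with logarithmic capacity $\rho$. For a circle, $\rho$ is the radius. Consider
\begin{equation}\label{eq:p}
p(z,r)=z^n+a_1(r)z^{n-1}+\dots+a_n(r),
\end{equation}
where $n\ge q$ and the $a_k$ are real affine functions of $r\in\mathbb R^q$. The \emph{total set} $S$ consists of those $r$ for which all zeros of $p$ lie strictly inside $\Gamma$. It is open. The scale of the parameters is fixed by
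\begin{equation}\label{eq:D}
D=\det\left[\partial a_k/\partial r_l\right]_{k,l=1}^q .
\end{equation}
The problem is to bound the Lebesgue measure $\vol S$ without reference to $n$.

An important special case is the \emph{$q$-term loop}
\begin{equation}\label{eq:qterm}
p=AQ+B,\qquad Q(z,c)=c_1+c_2z+\dots+c_qz^{q-1},
\end{equation}
for which $\Gamma$ will always be the unit circle. Here $A$ and $B$ are real, $A=a\prod_{i=1}^m(z-\zeta_i)$ with $a\ne0$, and $B$ is monic of degree $n\ge m+q$. One has $|D|=|a|^q$ if $n=m+q$, and $D=0$ otherwise. The \emph{Mahler measure}
\[
M(A)=|a|\prod_{i=1}^m\max(1,|\zeta_i|)
\]
is, by Jensen's formula, the geometric mean of $|A|$ on the unit circle.

A PID controller is $Q/d$ with $q=3$ and $d=(z+z_1)(z-1)$. Then $A$ is the plant numerator, and $B$ is $d$ times the plant denominator. The case $n=m+3$ is that of a plant of relative degree one with first Markov parameter $a$.

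Two sequences of constants will be needed. With $I_k=\int_{-1}^1(1-t^2)^kdt$, put
\begin{equation}\label{eq:V}
V_q=\frac1{q!}\int_{[-2,2]^q}\prod_{i<k}|x_i-x_k|\,dx
=2^q\prod_{k=0}^{q-1}I_k .
\end{equation}
This is the volume, in coefficient space, of the monic polynomials of degree $q$ with all zeros in $[-2,2]$. The evaluation is a case of Selberg's integral, see \cite{dh}. In particular,
\[
V_1=4,\qquad V_2=32/3,\qquad V_3=1024/45 .
\]
By \cite{fam}, the real monic Schur polynomials of degree $q$ have volume
\begin{equation}\label{eq:fam}
v_q=\prod_{k=0}^{q-1}I_{\lfloor k/2\rfloor},\qquad v_3=16/3 .
\end{equation}
Since $I_k$ decreases and $I_k\sim\sqrt{\pi/k}$,
\begin{equation}\label{eq:ratio}
V_q\le2^qv_q,\qquad \lim_{q\to\infty}(V_q/v_q)^{1/q}=\sqrt2 .
\end{equation}

\section{Basic definitions and theorems}\label{sec:basic}
Let $\mathcal A$ be the algebra of functions that are continuous on $|w|\le1$, analytic on $|w|<1$, and have real Taylor coefficients. Let $\psi(w)=\rho/w+\psi_0+\cdots$ map the unit disc conformally onto the exterior of $\Gamma$. Its coefficients are real by symmetry, and by Carath\'eodory's theorem it extends to a homeomorphism of the closures. Define
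\begin{equation}\label{eq:F}
F(w,r)=\Big(\frac w\rho\Big)^{n}p(\psi(w),r)=F_0(w)+\sum_{l=1}^qr_lF_l(w).
\end{equation}
Then $F(\cdot,r)\in\mathcal A$ and $F(0,r)=1$. Moreover, $r\in S$ if and only if $F(\cdot,r)$ has no zero in $|w|\le1$. For the unit circle, $F$ is the reversed polynomial of $p$.

\begin{defn}
For frequencies $\alpha\in(0,\pi)^q$ and phases $\theta\in[0,\pi)^q$, put $w_i=e^{j\alpha_i}$. The \emph{phase equations} are
\begin{equation}\label{eq:phase}
\im\big(e^{-j\theta_i}F(w_i,r)\big)=0,\qquad i=1,\dots,q .
\end{equation}
They are linear in $r$, with matrix $L=[\im(e^{-j\theta_i}F_l(w_i))]_{i,l}$. If $\det L\ne0$, their solution is denoted by $r(\alpha,\theta)$. A condition such as $r(\alpha,\theta)\in T$ always includes $\det L\neq 0$.
\end{defn}

For $r\in S$ put
\[
h_l=F_l/F(\cdot,r),\qquad J(\alpha,r)=\det[\im h_l(w_i)]_{i,l}.
\]
Thus $J$ is the Jacobian of the smooth map
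\[
\Theta_\alpha:S\to(\mathbb R/\pi\mathbb Z)^q,\qquad
r\mapsto\big(\arg F(w_i,r)\big)_{i=1}^q .
\]

\begin{lem}\label{lem:inj}
The map $\Theta_\alpha$ is injective on $\{r\in S:J(\alpha,r)\ne0\}$, with inverse $r(\alpha,\cdot)$. For every measurable $T\subset S$,
\begin{equation}\label{eq:inj}
\int_T|J(\alpha,r)|\,dr=\vol\{\theta:r(\alpha,\theta)\in T\}\le\pi^q .
\end{equation}
\end{lem}

\emph{Proof.} For $r\in S$, the equations (\ref{eq:phase}) are equivalent to $\Theta_\alpha(r)=\theta$. When they hold, $F(w_i,r)=t_ie^{j\theta_i}$ with real $t_i\ne0$, so that
\[
J(\alpha,r)=\det L/(t_1\cdots t_q).
\]
Hence $J\ne0$ exactly when $\det L\ne0$, and then $r$ is the only solution of (\ref{eq:phase}). A change of variables gives (\ref{eq:inj}). \hfill\QED

\begin{defn}
A function $b\in\mathcal A$ with $|b|=1$ on the unit circle is \emph{admissible} if
\[
F_l=w\,b\,E_l,\qquad E_l\in\mathcal A,\quad l=1,\dots,q .
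\]
In this case $D_b$ denotes the $q\times q$ determinant whose entry $(k,l)$ is the coefficient of $w^{k-1}$ in $E_l$, and
\begin{align*}
W(\alpha)&=\det\big[\im\big(w_i^kb(w_i)\big)\big]_{i,k=1}^q,\\
V(b)&=\frac{2^q}{q!}\int_{(0,\pi)^q}|W(\alpha)|\,d\alpha .
\end{align*}
\end{defn}

The choice $b=1$ is always admissible. Other choices will absorb delays and unstable zeros. The next lemma shows that a weighted mean of $J$ is constant on the whole total set.

\begin{lem}\label{lem:mean}
If $b$ is admissible, then for every $r\in S$,
\begin{equation}\label{eq:mean}
\int_{(0,\pi)^q}W(\alpha)J(\alpha,r)\,d\alpha=q!\,(\pi/2)^qD_b .
\end{equation}
Furthermore,
\begin{equation}\label{eq:Vb}
V(1)=V_q,\qquad V(b)\le\frac{(\pi\sqrt2)^q}{\sqrt{q!}}
\le\Big(\frac{2e\pi^2}q\Big)^{q/2}.
\end{equation}
\end{lem}

\emph{Proof.} Let $f,g\in\mathcal A$ vanish at $0$. Their imaginary parts on the circle are sine series, so Parseval's identity gives
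\begin{equation}\label{eq:pars}
\frac2\pi\int_0^\pi\im f(e^{j\beta})\,\im g(e^{j\beta})\,d\beta
=\langle f,g\rangle ,
\end{equation}
where $\langle f,g\rangle$ is the mean of $f\bar g$ on the circle. As $r$ is stabilizing, $1/F\in\mathcal A$, and (\ref{eq:pars}) applies to $h_l$ and $w^kb$. Since $|b|=1$ on the circle,
\[
\langle h_l,w^kb\rangle=\langle E_l/F,w^{k-1}\rangle .
\]
Multiplication by $1/F=1+O(w)$ acts on the first $q$ Taylor coefficients as a triangular matrix with unit diagonal. Therefore $\det[\langle h_l,w^kb\rangle]=D_b$. Now (\ref{eq:mean}) follows from Andr\'eief's identity
\[
\int\det[f_k(\alpha_i)]\det[g_l(\alpha_i)]\,d\alpha
=q!\,\det\Big[\int_0^\pi f_kg_l\Big],
\]
which is obtained by expanding both determinants.

The functions $w^kb$ are orthonormal, so the same argument gives $\int W^2=q!(\pi/2)^q$. The Cauchy--Schwarz inequality and $q!\ge(q/e)^q$ yield the bounds on $V(b)$.

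For $b=1$ one has $W=\det[\sin k\alpha_i]$. The quotient $\sin k\beta/\sin\beta$ is a monic polynomial of degree $k-1$ in $2\cos\beta$. With $x_i=2\cos\alpha_i$ it follows that
\[
|W|=\prod_i\sin\alpha_i\prod_{i<k}|x_i-x_k| .
\]
Since $|dx_i|=2\sin\alpha_i\,d\alpha_i$, this gives $V(1)=V_q$. \hfill\QED

\begin{thm}\label{thm:formula}
Let $b$ be admissible and $D_b\ne0$. Every measurable $T\subset S$ has volume
\begin{equation}\label{eq:formula}
\vol T=\frac{(2/\pi)^q}{q!\,D_b}
\iint\limits_{r(\alpha,\theta)\in T}W(\alpha)\,\sgn J\;d\theta\,d\alpha ,
\end{equation}
where $J$ is evaluated at $(\alpha,r(\alpha,\theta))$. In particular,
\begin{equation}\label{eq:bound}
\vol S\le V(b)/|D_b| .
\end{equation}
\end{thm}

\emph{Proof.} By Lemma~\ref{lem:inj}, $WJ$ is integrable on $(0,\pi)^q\times S$. Integrate (\ref{eq:mean}) over $T$, exchange the integrals, and substitute $\theta=\Theta_\alpha(r)$ on the set where $J\ne0$. This gives (\ref{eq:formula}). The inner integral is at most $\pi^q|W(\alpha)|$ in modulus, which gives (\ref{eq:bound}). \hfill\QED

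\subsection{$\Gamma$-stability}

\begin{thm}\label{thm:sharp}
For every $q\ge1$ and every Jordan curve $\Gamma$ of capacity $\rho$ that is symmetric about the real axis,
\begin{equation}\label{eq:sharp}
\sup\ |D|\vol S=V_q\,\rho^{q(q+1)/2}.
\end{equation}
The supremum is taken over the affine families (\ref{eq:p}) of all degrees with $D\ne0$.
\end{thm}

\emph{Proof.} From (\ref{eq:F}),
\[
F_l=\sum_{k=1}^n\frac{\partial a_k}{\partial r_l}
\Big(\frac w\rho\Big)^k\Big(\frac{w\psi(w)}\rho\Big)^{n-k}.
\]
The last factor is $1+O(w)$. Hence $D_b=\rho^{-q(q+1)/2}D$ for $b=1$, and the upper bound follows from (\ref{eq:bound}) and (\ref{eq:Vb}).

For the lower bound consider the palindromic family
\[
P(w,r)=1+w^{2q}+\sum_{l=1}^{q-1}r_l(w^l+w^{2q-l})+r_qw^q .
\]
It equals $w^qR(w+1/w)$, where $R$ is monic of degree $q$. The coefficients of $R$ arise from $r$ by an affine triangular map with unit diagonal. All zeros of $P$ lie on the unit circle exactly when all zeros of $R$ lie in $[-2,2]$. The set $\Omega_q$ of these $r$ thus has volume $V_q$, as in \cite{dh}.

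The interior of $\Gamma$ is connected and symmetric, so it contains a real point $z_0$. By Mergelyan's theorem, $\psi^{-1}(z)=\rho/z+\cdots$ is a uniform limit, on the closed exterior of $\Gamma$, of polynomials in $1/(z-z_0)$. Take the real parts of their coefficients, drop the constant terms, and multiply by suitable factors tending to $1$. This gives real polynomials $\varphi_\nu$ in $1/(z-z_0)$, of degrees $d_\nu$, such that $|\varphi_\nu|<1$ on the closed exterior and
\[
\varphi_\nu(z)=\rho_\nu/z+O(z^{-2}),\qquad\rho_\nu\to\rho .
\]
Put
\[
p(z,r)=(z-z_0)^{2qd_\nu}P(\varphi_\nu(z),r).
\]
This is a family of the form (\ref{eq:p}). The matrix in (\ref{eq:D}) is triangular with diagonal $\rho_\nu,\dots,\rho_\nu^q$. For $r\in\Omega_q$ the polynomial has no zero on or outside $\Gamma$. Hence $|D|\vol S\ge|\rho_\nu|^{q(q+1)/2}V_q$, and it remains to let $\nu\to\infty$. \hfill\QED

For the unit circle one may take $\varphi_\nu=\rho_\nu/z$ with $\rho_\nu\uparrow1$. At each point of $|z|=\rho_\nu$, the derivatives $\partial p/\partial r_l$ of this family are real multiples of one complex number. This is the rank condition of \cite{baj}. So the largest total sets are approached by families that are singular on a circle just inside the stability boundary.

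Two extensions follow. The first concerns nonlinear dependence on the parameters, as it occurs in multivariable loops. The determinant (\ref{eq:D}) then becomes a weight $D(r)$.

\begin{cor}
If the $a_k(r)$ are real polynomials of degree at most $\kappa\ge1$, then
\[
\int_S|D(r)|\,dr\le\kappa^qV_q\,\rho^{q(q+1)/2},
\]
and the constant is best possible.
\end{cor}

\emph{Proof.} Lemma~\ref{lem:mean} holds at each $r\in S$ with $F_l=\partial F/\partial r_l$ and $b=1$. By B\'ezout's theorem, (\ref{eq:phase}) has at most $\kappa^q$ solutions with nonzero Jacobian. The area formula gives $\int_S|J|\le(\kappa\pi)^q$, and the bound follows as before.

For sharpness, substitute $r_l=\Lambda T_\kappa(t_l)$ in the families above. Here $T_\kappa$ is the Chebyshev polynomial and $\Omega_q\subset(-\Lambda,\Lambda)^q$. Every point of $\Omega_q$ then has $\kappa^q$ preimages. \hfill\QED

\begin{cor}
Let a real rational continuous-time plant $G$ have a simple zero $s_0>0$. Its stabilizing gains $(k_I,k_P,k_D)$ form a set of volume at most
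\[
\tfrac{16}{45}\,|s_0G'(s_0)|^{-3}.
\]
\end{cor}

\emph{Proof.} Write $G=N/H$ in lowest terms. Let $n$ be the largest degree in the family $\chi=sH+(k_I+k_Ps+k_Ds^2)N$. Put
\[
s=s_0\frac{1+w}{1-w},\qquad F=\frac{(1-w)^n\chi(s)}{s_0H(s_0)} .
\]
Then $F$ is a polynomial in $w$ with $F(0)=1$. Outside the null set where $\deg\chi<n$, the polynomial $\chi$ is Hurwitz exactly when $F$ has no zero in $|w|\le1$.

One has $F_l=F_0\,G(s)\,s^{l-2}$ for $l=1,2,3$. Further, $G(s)=2s_0G'(s_0)w+O(w^2)$, and the first three Taylor coefficients in $w$ of $s^{-1},1,s$ have determinant $8$. Hence $|D_b|=64|s_0G'(s_0)|^3$ for $b=1$. Apply (\ref{eq:bound}). \hfill\QED

\subsection{Schur-stability of $q$-term loops}
Let $K_q$ be the set of $c\in\mathbb R^q$ with $|Q(z,c)|<1$ on the unit circle. It is convex and symmetric, and it lies in $(-1,1)^q$. Estimates of the following type go back to Kashin \cite{kashin}.

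\begin{lem}\label{lem:K}
$\vol K_q\ge\big(\pi/(4q)\big)^{q/2}$.
\end{lem}

\emph{Proof.} M.~Riesz's lemma \cite{be} states that a real trigonometric polynomial $t$ of degree at most $q$, with $t(\beta_0)=\max|t|$, satisfies $t(\beta)\ge t(\beta_0)\cos q(\beta-\beta_0)$ for $|\beta-\beta_0|\le\pi/(2q)$. Apply it to
\[
t(\beta)=\re\big(e^{j\phi}e^{-j(q-1)\beta}Q(e^{2j\beta},c)\big),
\]
with $\phi$ chosen so that $\max t=\max|Q|$. Some multiple of $\pi/(2q)$ lies within $\pi/(4q)$ of $\beta_0$. Hence $c\in K_q$ whenever $|Q|<1/\sqrt2$ at all $2q$-th roots of unity.

Evaluation at these points is $\sqrt{2q}$ times an isometry of $\mathbb R^q$ into $\mathbb C^{2q}$. By Vaaler's theorem \cite{vaaler}, a product of centred Euclidean balls of unit volume meets every real linear subspace in a set of volume at least one. Discs of radius $1/\sqrt2$ have area $\pi/2$, so the present section has volume at least $(\pi/2)^{q/2}$. Divide by $(2q)^{q/2}$. \hfill\QED

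\begin{thm}\label{thm:mahler}
Fix any real $A\ne0$ and any $n\ge\deg A+q$. For the loops (\ref{eq:qterm}), with the supremum taken over all real monic $B$ of degree $n$,
\begin{equation}\label{eq:mahler}
\Big(\frac\pi{4q}\Big)^{q/2}\le M(A)^q\sup_B\vol S
\le\frac{(\pi\sqrt2)^q}{\sqrt{q!}} .
\end{equation}
The two bounds differ by a factor of at most $(8\pi e)^{q/2}<8.3^q$.
\end{thm}

\emph{Proof.} Put
\begin{align*}
b&=w^{n-m-q}\prod_{|\zeta_i|>1}\frac{1-\zeta_iw}{\bar\zeta_i-w},\\
A_o&=a\prod_{|\zeta_i|\le1}(1-\zeta_iw)\prod_{|\zeta_i|>1}(\bar\zeta_i-w).
\end{align*}
Both functions belong to $\mathcal A$, and $|b|=1$ on the circle. Moreover, $F_l=w\,b\,w^{q-l}A_o$. Thus $b$ is admissible and
\begin{equation}\label{eq:DbM}
|D_b|=|A_o(0)|^q=M(A)^q .
\end{equation}
The upper bound follows from (\ref{eq:bound}) and (\ref{eq:Vb}).

For the lower bound take $0<\tau<1$ and $B=z^{n-m}\prod(z-\zeta_i')$. Here $\zeta_i'$ is $\zeta_i$, $\tau\zeta_i$ or $1/\bar\zeta_i$, according as $|\zeta_i|$ is less than, equal to or greater than $1$. Then $B$ is real and Schur-stable. For $|z|=|\zeta|=1$,
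\[
|z-\tau\zeta|^2=(1-\tau)^2+\tau|z-\zeta|^2 ,
\]
so $|A/B|\le\tau^{-m/2}M(A)$ on the circle. By Rouch\'e's theorem, $S$ contains $\tau^{m/2}K_q/M(A)$. Use Lemma~\ref{lem:K} and let $\tau\uparrow1$. The last assertion follows from (\ref{eq:Vb}). \hfill\QED

In particular, the PID stabilizers of any strictly proper plant with numerator $A\neq0$ and monic denominator have volume less than $36/M(A)^3$. Each zero $\zeta$ outside the unit circle reduces this bound by the factor $|\zeta|^3$.

The lower bound persists if $B$ must contain a prescribed controller denominator $d$ that is coprime to $A$ and has degree at most $q$. Indeed, $B+AQ(\cdot,c^0)$ is divisible by $d$ for a suitable $c^0$, and this replacement only translates $S$.

\subsection{Example}
Let $A=z$ and $B=z^4+\varepsilon$ with $|\varepsilon|<1$, so that
\begin{equation}\label{eq:ex}
p=z^4+c_3z^3+c_2z^2+c_1z+\varepsilon .
\end{equation}
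By one Schur--Cohn step, $p$ is stable if and only if
\begin{equation}\label{eq:cubic}
z^3+\frac{c_3-\varepsilon c_1}{1-\varepsilon^2}z^2
+\frac{c_2}{1+\varepsilon}z+\frac{c_1-\varepsilon c_3}{1-\varepsilon^2}
\end{equation}
is stable. With (\ref{eq:fam}) this gives
\[
\vol S=\tfrac{16}3(1+\varepsilon)^2(1-\varepsilon),
\]
which equals $512/81$ at $\varepsilon=1/3$.

Compact subsets of $S$ stay stable under a small shift of the zero of $A$. So $A$ can be made coprime to the PID denominator, and the preceding remark applies. Together with Theorem~\ref{thm:sharp} this shows that, over all PID loops with a plant of relative degree one,
\begin{equation}\label{eq:pid}
\frac{512}{81}\le\sup|a|^3\vol S\le\frac{1024}{45}.
\end{equation}

\section{Area of the stable polygons}\label{sec:poly}
Let $q=3$ and use the coordinates of \cite{baj},
\[
Q=(1+z^2)r_1+zr_2+r_3 .
\]
For $z=e^{j\beta}$, $0<\beta<\pi$, and $x=2\cos\beta$, one has $p=B+r_3A+zA\,(r_1x+r_2)$. Hence
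\begin{equation}\label{eq:g}
g(x)=\im\big(p\,\overline{zA}\big)=\im\big((B+r_3A)\,\overline{zA}\big)
\end{equation}
does not depend on $r_1$ and $r_2$. This is the decoupling property. Apart from zeros of $A$, the zeros of $g$ correspond to the singular frequencies. Their number gives the necessary condition for stability in \cite{baj}. Their positions bound the stable area.

Fix $r_3$, and let $S(r_3)$ be the set of stabilizing $(r_1,r_2)$. Put
\[
E_\pm=\{x\in(-2,2):\pm a\,g(x)>0\},
\]
and write $t_+=\max(t,0)$.

\begin{thm}\label{thm:area}
If $n=m+3$, then for every $r_3$,
\begin{equation}\label{eq:area}
a^2\operatorname{area}S(r_3)\le\int_{E_+}\!\int_{E_-}(x-y)_+\,dy\,dx\le8 .
\end{equation}
The constant $8$ is best possible, also among PID loops.
\end{thm}

\emph{Proof.} Regard $p$ as a family in $r=(r_1,r_2)$. For $r\in S(r_3)$ one has $h_2=aw^2+O(w^3)$ and $h_1=(w+1/w)h_2$. Define
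\[
\mu(x)=\frac{\im h_2(e^{j\beta})}{\pi a}
=\frac{g(x)}{\pi a\,|p(e^{j\beta},r)|^2}.
\]
This function is positive exactly on $E_+$ and negative exactly on $E_-$. Applying (\ref{eq:pars}) to $h_2$ paired with $w$ and with $w^2$ gives
\[
\int_{-2}^2\mu\,dx=0,\qquad\int_{-2}^2x\mu\,dx=1 .
\]
Thus $|\mu|$ has the same mass $\mu_0>0$ on $E_+$ and on $E_-$. The measure $d\lambda=|\mu(x)\mu(y)|\,dx\,dy$ on $E_+\times E_-$ has mass $\mu_0^2$, and
\[
\mu_0=\int(x-y)\,d\lambda\le\int(x-y)_+\,d\lambda .
\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:one}
1\le\int_{E_+}\!\int_{E_-}(x-y)_+^2\,|\mu(x)\mu(y)|\,dy\,dx .
\end{equation}
At the two frequencies that correspond to $x$ and $y$,
\[
|J|=\pi^2a^2|x-y|\,|\mu(x)\mu(y)| .
\]
So Lemma~\ref{lem:inj} yields
\[
\int_{S(r_3)}|x-y|\,|\mu(x)\mu(y)|\,dr\le a^{-2}.
\]
Since $E_\pm$ do not depend on $r$, integrating (\ref{eq:one}) over $S(r_3)$ proves the first inequality in (\ref{eq:area}).

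The double integral in (\ref{eq:area}) equals
\[
\int_{-2}^2|E_+\cap(t,2)|\;|E_-\cap(-2,t)|\,dt .
\]
For given lengths $\ell_\pm=|E_\pm|$, the integrand is largest when $E_+=(2-\ell_+,2)$ and $E_-=(-2,-2+\ell_-)$. With $\ell=\ell_++\ell_-\le4$, the integral is then
\[
\ell_+\ell_-\,(4-\ell/2)\le\tfrac14\ell^2(4-\ell/2)\le8 .
\]

For sharpness take (\ref{eq:ex}) with $r_3=0$. Then (\ref{eq:cubic}) becomes $z^3+uz^2+vz+u$, where $(u,v)=(r_1,r_2)/(1+\varepsilon)$. This cubic is stable exactly when $2|u|-1<v<1$, which is a triangle of area $2$. The slice therefore has area $2(1+\varepsilon)^2$, which tends to $8$ as $\varepsilon\uparrow1$. A PID denominator is inserted as in the derivation of (\ref{eq:pid}). \hfill\QED

For any $n\ge m+3$, the function $b$ from the proof of Theorem~\ref{thm:mahler} is admissible for the slice, with $E_1=(1+w^2)A_o$ and $E_2=wA_o$. Then (\ref{eq:bound}) gives
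\[
\operatorname{area}S(r_3)\le\sqrt2\,\pi^2/M(A)^2 .
\]

\section{Limits of robust stabilization}\label{sec:robust}
Now let the parameters belong to the plant. Fix a real numerator $N$ of degree less than $q$, and consider
\[
G_c=\frac{N(z)}{z^q+Q(z,c)},\qquad c\in\mathbb R^q .
\]
A \emph{controller} is a proper real rational function $Y/X$ of any order, with $X$ monic. It stabilizes $G_c$ if
\[
p=X\,(z^q+Q)+YN
\]
is Schur-stable. The second part of the next theorem concerns the finite controller coverings used in multi-model adaptive control \cite{and}.

\begin{thm}\label{thm:robust}
(a) For every controller, the set of $c$ for which it stabilizes $G_c$ has volume at most $V_q$.

(b) Let $R\ge1$, and let $\mathcal N$ be the least size of a set of controllers that contains a stabilizer of $G_c$ for every $c\in[-R,R]^q$. Then $\mathcal N\ge(R\sqrt q/4)^q$. If $N=z^{q-1}$, then also $\mathcal N\le(7R\sqrt q)^q$.
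\end{thm}

\emph{Proof.} (a) The polynomial $p$ has the form (\ref{eq:qterm}) with $A=X$, $B=z^qX+YN$ and $n=m+q$. Hence $|D|=1$, and Theorem~\ref{thm:sharp} applies.

(b) By (a), $\mathcal N\ge(2R)^q/V_q$. By (\ref{eq:Vb}), $V_q\le(8/\sqrt q)^q$. This proves the lower bound.

Let $N=z^{q-1}$. The controller with $X=z^{q-1}$ and $Y=-Q(\cdot,c^0)$ gives
\[
p=z^{q-1}\big(z^q+Q(z,c-c^0)\big),
\]
so it stabilizes $G_c$ for all $c\in c^0+K_q$. Choose a maximal set of points $c^0\in[-R,R]^q$ for which the sets $c^0+\frac12K_q$ are disjoint. By maximality, the sets $c^0+K_q$ cover the cube. The disjoint sets lie in a cube of side $2R+1\le3R$. By Lemma~\ref{lem:K}, their number is at most $(12R\sqrt{q/\pi})^q\le(7R\sqrt q)^q$. \hfill\QED

The plants $G_c$ that are stable without control already have volume $v_q$. In view of (\ref{eq:ratio}), time-invariant linear feedback can enlarge this volume by a factor of at most $2$ per parameter, and asymptotically at most $\sqrt2$, whatever the order of the controller.

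\subsection{Example (continued)}
The plant studied in \cite{baj} has a denominator of the form
\[
z^4+r_1(z^3+z)+r_2z^2+1 .
\]
The undamped members of this family, whose poles all lie on the unit circle, form the set $\Omega_2$ of area $32/3$. Fix a numerator of degree at most $3$ and any controller. Theorem~\ref{thm:area} applies with $A=zX$, $a=1$ and $r_3=0$. Hence at most three quarters of the undamped plants, by area, are stabilized.

For $N=z^3$ this fraction is sharp. The controllers $(\varepsilon-1)/z^3$ stabilize the triangles in the proof of Theorem~\ref{thm:area}. These increase with $\varepsilon$. They lie in $\Omega_2$, because a palindromic limit of monic Schur polynomials has all its zeros on the circle.

\section{Search without gridding}\label{sec:search}
A \emph{trial} consists of drawing $\alpha$ and $\theta$, solving the linear system (\ref{eq:phase}), and testing the solution for stability. Throughout, $\theta$ is uniform on $[0,\pi)^q$ and independent of $\alpha$. No information on the location of $S$ is needed.

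\begin{thm}\label{thm:search}
Let $b$ be admissible, let $D_b\ne0$, and let $T\subset S$ be measurable.

(a) If $\alpha$ has density proportional to $|W|$, a trial lands in $T$ with probability at least $|D_b|\vol T/V(b)$. Moreover,
\[
\frac{V(b)}{D_b}\,\sgn(WJ)\,\mathbf 1\{r(\alpha,\theta)\in T\}
\]
is an unbiased estimator of $\vol T$.

(b) If $\alpha$ is uniform, a trial lands in $T$ with probability at least
\begin{equation}\label{eq:prob}
\frac{q!}{(2\pi)^qq^{q/2}}\,|D_b|\vol T .
\end{equation}

(c) In a $q$-term loop let $c^0\in S$. Let $\gamma$ be the ratio of the maximum of $|A/p(\cdot,c^0)|$ on the unit circle to its geometric mean. With uniform $\alpha$, a trial lands in the connected component of $S$ that contains $c^0$ with probability at least $(20\gamma)^{-q}$.
\end{thm}

\emph{Proof.} (a) The joint density of $(\alpha,\theta)$ is $(2/\pi)^q|W|/(q!\,V(b))$. Thus (\ref{eq:formula}) states that the estimator has mean $\vol T$. Its modulus is at most $V(b)/|D_b|$, and it vanishes unless the trial lands in $T$.

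(b) By Lemma~\ref{lem:inj}, the probability is $\pi^{-2q}\int_T\int|J|\,d\alpha\,dr$. Hadamard's inequality gives $|W|\le q^{q/2}$. By (\ref{eq:mean}), the inner integral is therefore at least $q^{-q/2}q!(\pi/2)^q|D_b|$.

(c) A monic Schur polynomial has Mahler measure one, so $\max|A/p(\cdot,c^0)|=\gamma M(A)$. By Rouch\'e's theorem, the convex set $T=c^0+K_q/(\gamma M(A))$ lies in $S$. Insert (\ref{eq:DbM}), Lemma~\ref{lem:K} and $q!\ge(q/e)^q$ into (\ref{eq:prob}). The result is at least $(4e\sqrt\pi\,\gamma)^{-q}$, and $4e\sqrt\pi<20$. \hfill\QED

The trials in (b) and (c) do not use $b$, and the plant order does not appear in any of the bounds. The set $T$ may be a small distant component, or the set of controllers that also stabilize further models or meet performance specifications. The guarantees weaken as $\vol T$ shrinks or $\gamma$ grows, and unsuccessful trials do not prove that $S$ is empty.

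\subsection{Example (continued)}
For (\ref{eq:ex}) with $\varepsilon=1/3$ and $b=1$, a trial of type (a) gives a stabilizing controller with probability at least
\[
\frac{512/81}{1024/45}=\frac5{18}.
\]
For every PID loop of the form (\ref{eq:qterm}), a trial of type (b) succeeds with probability at least $M(A)^3\vol S/215$. It uses six uniform random numbers and one $3\times3$ linear system.

\section{Conclusion}
For affine families with $D\ne0$, the volume of the total set is bounded in terms of $D$, the number of parameters and the capacity of the pole region, and the best constant is $V_q$. This extends the one-parameter bound that follows from P\'olya's theorem to any number of parameters. Decoupling at singular frequencies improves the constant for PID slices from $32/3$ to the sharp value $8$. The same volume formula limits robust stabilization by controllers of any order and gives a search method without gridding. The exact constant in (\ref{eq:pid}) remains open, as does the question whether the asymptotic factor $\sqrt2$ in Section~\ref{sec:robust} can be lowered to $1$.

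\end{document}
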